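# Sharp error thresholds for syntactic characterizations of learnability of structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider learning countably infinite structures, in a finite relational signature of maximal arity $r\ge2$, from a source that may misreport, and later correct, at most $f(n)$ atomic facts about the first $n$ elements. We determine for which nondecreasing $f$ learnability is equivalent to separation by some class of sentences. For finite families and a fixed positive error density, this happens exactly when the density exceeds $1-2^{1-r}$. At all other positive densities, learnability of pairs is $\boldsymbol\Pi^1_1$-complete.

2020 *Mathematics Subject Classification.* Primary: 68Q32; Secondary: 03C75, 03E15.

## 1. Introduction

Many results on learning structures have a common form: a family is learnable iff each of its members can be told apart from the others by a sentence of a prescribed kind. Infinitary $\Sigma_2$-sentences play this role when the data are reliable [3], and existential sentences play it when the data are correct only in the limit [7]. In this paper, we determine how far the errors can be restricted before the second characterization fails. We then show that, unless the number of errors is bounded, no other class of sentences takes its place.

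The situation we have in mind is the following. A learner knows a countable family of structures and receives reports on the atomic facts of a copy of one of them. Every fact is reported again and again, and from some point on correctly. The learner has to converge to the isomorphism type of the copy. It also knows a bound $f(n)$ on the number of facts about the first $n$ elements that are ever misreported.

Inaccurate data have long been studied in Gold's model of learning [11]. Fulk and Jain [8] compared several kinds of inaccuracy, and Jain [13] obtained hierarchies for function learning based on the density of inaccuracies. Stephan [20] introduced noisy informants, which give each incorrect item only finitely often, and showed that learning from them amounts to finite learning with the halting problem as an oracle. Error rates also appear in recent work on language generation and identification [16, 18]. In these papers the target is a set or a function. Our target is an isomorphism type, so the source also decides which elements come first, and our thresholds arise from this freedom.

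Learning of structures goes back to Glymour [10] and to Martin and Osherson [17]. The present framework was developed in [6, 3], and syntactic characterizations of many further criteria appear in [2, 1, 4]. Cipriani and Rossegger [5] observed that learnability from reliable data is a Borel property of families of pairwise non-isomorphic structures. In a different setting, Rossegger, Slaman, and Steifer [19] used well-founded trees to show that learnability of Borel equivalence relations is $\Pi^1_1$-complete in the codes. Our starting point is the paper of Fokina and Lempp [7]. They proved the existential characterization mentioned above and noted that it persists if each fact is corrected at most once. They place no bound on the number of corrected facts.

We work in a finite relational signature with $m$ symbols of maximal arity $r\ge2$, and we take $f$ to be nondecreasing. For finite families, the theorem of Fokina and Lempp can be improved substantially. For example, if $g$ is nondecreasing, then it holds under the error bound
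$$f(n)=\lfloor(1-2^{1-r})\,m\,n^r\rfloor+g(n)\,n^{r-1}$$
iff $g$ is unbounded. We give the exact condition for arbitrary $f$. For every unbounded $f$ that fails this condition, no class of sentences, in any logic, separates exactly the learnable pairs. For these $f$, learnability of pairs is also $\boldsymbol\Pi^1_1$-complete and is not determined by the theories of any fixed countable quantifier rank. If infinite families are included, a characterization by separating sentences exists only in the two extreme cases: $f$ is bounded, or $f$ permits errors in all but boundedly many facts. Finally, the error densities up to $1-2^{1-r}$ give pairwise different notions of learning.

## 2. Terminology and set-up

Throughout, $\mathcal L$ is a signature of $\ell<\omega$ relation symbols. Their maximal arity is $r\ge2$, and $m$ of them have arity $r$. The structures to be learned have domain $\omega$, and we identify other countably infinite structures with copies on $\omega$. Equality may occur in sentences, and distinct numbers always denote distinct elements. We identify $n$ with $\{0,\dots,n-1\}$ and write $x_+=\max(x,0)$.

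A *fact* is a sentence $R(\bar x)$ with $R\in\mathcal L$ and $\bar x$ a tuple from $\omega$. It is *over* $X$ if all its entries lie in $X$. Let $a(n)=mn^r+O(n^{r-1})$ be the number of facts over $n$. At most $\ell n^{r-1}$ of these have arity less than $r$, and at most $r\ell|F|n^{r-1}$ have an entry in a given set $F$. We write $d_n(\mathcal C,\mathcal D)$ for the number of facts over $n$ on which the structures $\mathcal C$ and $\mathcal D$ disagree.

Fix a list $(\varphi_s)_{s\in\omega}$ in which every fact occurs infinitely often. The learning problem has the following ingredients.

- A *family* is a set $\mathfrak K=\{\mathcal A_i\mid i<\kappa\}$ of pairwise non-isomorphic structures, where $\kappa\le\omega$.
- A path $p\in2^\omega$ gives the *answer* $p(s)$ about $\varphi_s$. It is a *presentation* of $\mathcal C$ if, for each fact, all but finitely many of the answers about it agree with $\mathcal C$.
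- A fact is *corrupted* in $p$ if it receives both answers. We let $e_p(n)$ be the number of corrupted facts over $n$.
- A *learner* is an arbitrary, not necessarily computable, function $L:2^{<\omega}\to\kappa\cup\{?\}$. It *succeeds* on a presentation $p$ of a copy of $\mathcal A_i$ if $\lim_sL(p\restriction s)=i$.

**Definition 2.1** ([7])**.** A family is *$\Delta^0_2$-learnable* if some learner succeeds on all presentations of copies of its members.

**Definition 2.2.** A *budget* is a nondecreasing function $f:\omega\to\omega$. An *$f$-presentation* is a presentation $p$ with $e_p(n)\le f(n)$ for all $n$. A family is *$f$-learnable* if some learner succeeds on all $f$-presentations of copies of its members.

The budget $a$ gives $\Delta^0_2$-learnability. The zero budget gives ordinary learnability from informant, or **InfEx**-learnability, since a learner can rearrange reliable data into any fixed order.

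**Definition 2.3.** A class $\Gamma$ of sentences *separates* $\mathfrak K$ if there are $\psi_i\in\Gamma$ such that $\mathcal A_j\models\psi_i$ iff $i=j$.

We do not restrict the logic here, so $\Gamma$ may be any class of isomorphism-invariant properties. The two known characterizations now read as follows.

**Theorem 2.4** ([3, Theorem 3.1], [7, Theorem 3.2])**.** *A family is* **InfEx***-learnable iff it is separated by infinitary $\Sigma_2$-sentences. It is $\Delta^0_2$-learnable iff it is separated by finitary existential sentences.*

In Section 3, we extend these characterizations to further budgets. In Section 4, we show that no characterization by separating sentences exists in any remaining case. Section 5 compares different error densities.

## 3. $f$-learning and existential sentences

We begin with a combinatorial criterion for $f$-learnability. Say that $\mathcal C'$ *fits into $\mathcal C$ over $k$* if, for every $t\ge k$, some embedding of $\mathcal C'\restriction t$ into $\mathcal C$ fixes $k$ pointwise.

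**Definition 3.1.** Fix a budget $f$ and a family $\mathfrak K$. A copy $\mathcal C$ of $\mathcal A_i$ is *confusable* if for every $k$ there are a structure $\mathcal C'$ that fits into $\mathcal C$ over $k$ and a copy $\mathcal D$ of some $\mathcal A_j$, $j\ne i$, such that
$$\mathcal D\restriction k=\mathcal C\restriction k\qquad\text{and}\qquad d_n(\mathcal C',\mathcal D)\le(f(n)-k)_+\ \text{ for all }n.$$

The idea is that the source can pretend to present $\mathcal D$ for as long as it likes and still afford to correct its answers to those of $\mathcal C'$. Witnesses for $k$ are also witnesses for all smaller numbers. If some finite substructure of $\mathcal A_i$ embeds into no other member of $\mathfrak K$, then no copy of $\mathcal A_i$ is confusable.

The first half of the next proof adds an error count to the diagonalization of [7, Theorem 3.2]. The second half uses the standard construction of a learner from countably many closed sets, as in [19, Proposition 1].

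**Lemma 3.2.** *A family is $f$-learnable iff no copy of any of its members is confusable.*

*Proof.* Suppose that $\mathcal A_i$ has a confusable copy and that $L$ succeeds on all $f$-presentations. Note that confusability is preserved under permutations of $\omega$ with finite support: once $k$ contains the support, we apply the same permutation to the witnesses for $k$.

Write $\sigma*\mathcal C$ for the path that extends $\sigma$ and thereafter answers according to $\mathcal C$. It presents $\mathcal C$ and has finitely many corrupted facts. At the start of each stage, we have a string $\sigma$, a confusable copy $\mathcal C$, and an isomorphism $\iota:\mathcal C\to\mathcal A_i$, such that $\sigma*\mathcal C$ is an $f$-presentation. Initially $\sigma$ is empty.

At stage $s$, choose $\tau$ with $\sigma\subsetneq\tau\subset\sigma*\mathcal C$ and $L(\tau)=i$. Choose $k$, larger than at all earlier stages, such that all facts mentioned by $\tau$ are over $k$, at most $k$ facts are corrupted in $\sigma*\mathcal C$, and $s\in\iota[k]$. Let $\mathcal C',\mathcal D$ be witnesses for $k$. The paths $\tau*\mathcal D$ and $\sigma*\mathcal C$ have the same corrupted facts, so $\tau*\mathcal D$ is an $f$-presentation. Hence there is $\sigma^+$ with $\tau\subset\sigma^+\subset\tau*\mathcal D$ and $L(\sigma^+)\ne i$.

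Choose $t\ge k$ such that all facts mentioned by $\sigma^+$ are over $t$. Take an embedding of $\mathcal C'\restriction t$ into $\mathcal C$ that fixes $k$ pointwise, and extend it to a permutation $\pi$ with finite support. Define $\mathcal C^+$ so that $\pi:\mathcal C^+\to\mathcal C$ is an isomorphism, and set $\iota^+=\iota\circ\pi$. Then $\mathcal C^+$ is confusable and $\mathcal C^+\restriction t=\mathcal C'\restriction t$.

Facts over $k$ receive the same answers in $\sigma^+*\mathcal C^+$ as in $\sigma*\mathcal C$. Any other fact is corrupted only if $\mathcal C'$ and $\mathcal D$ disagree on it. Thus
$$e_{\sigma^+*\mathcal C^+}(n)\le\min(k,f(n))+(f(n)-k)_+=f(n),$$
and we continue with $\sigma^+,\mathcal C^+,\iota^+$.

Since $\iota^+$ agrees with $\iota$ on $k$ and $s\in\iota[k]$, the isomorphisms converge to a bijection from $\omega$ onto $\mathcal A_i$. Let $p$ be the union of the strings. For each stage, $p$ gives the same answers as $\sigma*\mathcal C$ about the facts over $k$. So $p$ is an $f$-presentation of the copy of $\mathcal A_i$ determined by the limit bijection. But $L$ diverges on $p$, a contradiction.

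Conversely, suppose that no copy is confusable. Let $p$ be an $f$-presentation of $\mathcal C\cong\mathcal A_i$, and fix $k_0$ for which $\mathcal C$ has no witnesses. If $p$ has finitely many corrupted facts, choose $k\ge k_0$ so that they are all over $k$, and set $g=0$. Otherwise, choose $k\ge k_0$ with $e_p(k)\ge k_0$, and set $g=(f-k_0)_+$. Fix $s$ beyond which $p$ answers correctly about all facts over $k$. Let $Y$ be the set of all $q\in2^\omega$ such that:

1. beyond $s$, the answers of $q$ about facts over $k$ agree with $\mathcal C$; and
2. there is $\mathcal C'$ fitting into $\mathcal C$ over $k$ such that, for every $n\ge k$, at most $g(n)$ facts over $n$ but not over $k$ receive some answer in $q$ that disagrees with $\mathcal C'$.

These conditions define a compact set of pairs $(q,\mathcal C')$, so $Y$ is closed. Taking $\mathcal C'=\mathcal C$ shows that $p\in Y$. If $q\in Y$ presents $\mathcal D$, then $\mathcal D\restriction k=\mathcal C\restriction k$ and $d_n(\mathcal C',\mathcal D)\le(f(n)-k_0)_+$ for all $n$. By the choice of $k_0$, $\mathcal D$ is not a copy of any $\mathcal A_j$ with $j\ne i$.

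The set $Y$ is determined by $i,k,s,g$ and the tuple of $\mathcal A_i$ corresponding to $0,\dots,k-1$. So only countably many pairs $(Y,i)$ arise as $p$ varies. List them, and let $L(\sigma)$ be the index $i$ in the first pair whose set contains an extension of $\sigma$, or $?$ if there is none. Since the sets are closed, along an $f$-presentation $p$ the learner settles on the first pair whose set contains $p$. The index in this pair is correct. □

**Remark 3.3.** The path built in the first half of the proof changes its answer about each fact at most once. So $f$-learnability is unchanged if we admit only such paths, which are called weakly d.c.e. in [7]. It is also unchanged if we require $e_p(n)\le f(n)$ only for almost all $n$, since $k$ can be increased in the second half.

We now identify the budgets for which existential sentences suffice. For $n\ge N$, let
$$h_N(n)=n^r-N^r-(n-N)^r.$$
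This is the number of $r$-tuples from $n$ that meet both $[0,N)$ and $[N,n)$.

**Definition 3.4.** A budget $f$ is *large* if for every $c$ there is $N\ge1$ such that
$$f(n)\ge m\,h_N(n)+c\,n^{r-1}\qquad\text{for all }n\ge N.$$
It is *almost total* if $a(n)-f(n)$ is bounded above.

For a large budget, $N$ can be chosen arbitrarily large for each $c$. Indeed, a witness $N$ for any $c'\ge c$ also serves for $c$, and it satisfies $f(N)\ge c'$.

**Theorem 3.5.** *Let $f$ be a budget and $\mathfrak K$ a family.*

1. *If $f$ is bounded, then $\mathfrak K$ is $f$-learnable iff it is separated by infinitary $\Sigma_2$-sentences.*
2. *If $f$ is almost total, or if $f$ is large and $\mathfrak K$ is finite, then $\mathfrak K$ is $f$-learnable iff it is separated by existential sentences.*

*Proof.* If $f$ is bounded, then for large $k$ the condition in Definition 3.1 is the same as for the zero budget. So (1) follows from Lemma 3.2 and Theorem 2.4.

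For (2), separation by existential sentences rules out confusable copies. Suppose that separation fails. Then there is $\mathcal A\in\mathfrak K$ each of whose finite substructures embeds into another member. We find a confusable copy of $\mathcal A$.

*Case 1: $f(n)\ge a(n)-e$ for all $n$, where $e\in\omega$.* Given $k$, take a copy $\mathcal D$ of another member that agrees with $\mathcal A$ on $k+e$. Then
$$d_n(\mathcal A,\mathcal D)\le(a(n)-a(k+e))_+\le(f(n)-k)_+,$$
so $\mathcal A$ itself is confusable.

*Case 2: $f$ is large and $\mathfrak K$ is finite.* By finiteness, there is a single other member $\mathcal B$ into which all finite substructures of $\mathcal A$ embed. By Ramsey's theorem, there is an infinite, coinfinite set $H\subseteq\mathcal A$ such that every increasing bijection between finite subsets of $H$ is an isomorphism. Each finite subset of $H$ embeds into $\mathcal B$ avoiding any given finite set: embed a sufficiently large subset of $H$ and discard the unwanted elements.

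Set $N_0=0$, and for $j\ge1$ choose $N_j\ge N_{j-1}+2$ such that
$$f(n)\ge m\,h_{N_j}(n)+\big(r\ell(N_{j-1}+3)+j\big)n^{r-1}\qquad\text{for all }n\ge N_j.$$
Let $I_j=\{x\mid N_j<x<N_{j+1}\}$. Define a copy $\mathcal C$ of $\mathcal A$ by mapping $\bigcup_jI_j$ increasingly onto $H$ and $\{N_j\mid j\in\omega\}$ onto the complement of $H$.

Given $k\ge1$, we define a bijection $\beta:\omega\to\mathcal B$. On $[0,N_k)$, let it be an embedding of $\mathcal C\restriction N_k$. Then, for $j=k,k+1,\dots$, let $\beta(N_j)$ be the least unused element of $\mathcal B$, and let $\beta$ embed $\mathcal C\restriction I_j$ into the elements that are still unused. The resulting copy $\mathcal D$ of $\mathcal B$ agrees with $\mathcal C$ on $[0,N_k)$ and on each $I_j$.

Suppose $N_j<n\le N_{j+1}$ with $j\ge k$. A fact over $n$ on which $\mathcal C$ and $\mathcal D$ disagree has arity less than $r$, or has an entry in $[0,N_{j-1}]\cup\{N_j\}$, or has arity $r$ and meets both $[0,N_j)$ and $[N_j,n)$. Therefore
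$$d_n(\mathcal C,\mathcal D)\le\ell n^{r-1}+r\ell(N_{j-1}+2)n^{r-1}+m\,h_{N_j}(n)\le f(n)-k.$$
For $n\le N_k$ there is no disagreement. So $\mathcal C$ is confusable, with $\mathcal C'=\mathcal C$. □

## 4. Learning without a syntactic characterization

The term $h_N$ in the last proof is the cost of moving from one finite homogeneous set to the next. The following lemma shows that this cost, together with the second-order term, cannot be avoided. Nodes of a tree are *comparable* if one is an initial segment of the other.

**Lemma 4.1.** *Let $x_0,x_1,\dots$ be distinct nodes of a well-founded tree $T\subseteq\omega^{<\omega}$. Let $b(n)$ be the number of $r$-tuples from $X_n=\{x_0,\dots,x_{n-1}\}$ that have two incomparable entries. Then for every $c$ there is $N\ge1$ such that*
$$b(n)\ge h_N(n)+c\,n^{r-1}\qquad\text{for all }n\ge N.$$
*In particular, $b(n)/n^{r-1}\to\infty$.*

*Proof.* Let $X=\bigcup_nX_n$. The *excess* of a set $P\subseteq T$ is the function $|P\cap X_n|-n/2$. Call a node *heavy* if the cone of all its extensions has excess bounded below. The root is heavy, so by well-foundedness there is a heavy node $t$ with no heavy child.

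By the *parts* we mean the cones of the children of $t$, together with the set $Q$ of nodes incomparable with $t$. Nodes in different parts are incomparable. Since $t$ is heavy, the excess of $Q$ is bounded above, say by $K\ge0$. The elements of $X$ lying in no part are initial segments of $t$. Let $d$ be their number.

Fix an integer $w>K+d$ with $2^{1-r}w-r(d+2)\ge c$, and put $M=2w-d$. By Ramsey's theorem, every infinite subset of $T$ contains an infinite antichain. So we can choose an antichain $S\subseteq X$ of $M$ nodes lying in the parts, with $S\subseteq Q$ if $Q\cap X$ is infinite. Delete from our sequence the nodes of $S$ and the $d$ nodes lying in no part. Let $Y_\nu$ consist of the first $\nu$ remaining nodes.

For large $\nu$, at most half of $Y_\nu$ lies in $Q$. This is clear if $Q\cap X$ is finite. Otherwise it holds because
$$|Q\cap Y_\nu|-\nu/2\le K-M+w<0.$$

We claim that there are arbitrarily large $N_0$ such that each part contains at most $N_0$ elements of $Y_{2N_0}$. If not, then for all large $j$ some part contains more than $j$ elements of $Y_{2j}$. That part contains at least half of $Y_{2j+2}$, so the part for $j+1$ is the same one. Its excess is then bounded below, so it is not the cone of a child of $t$. By the previous paragraph it is not $Q$ either. This proves the claim.

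Fix such an $N_0$, sufficiently large for the estimates below. For $\nu\ge N_0$, each part contains at most $\max(N_0,\nu-N_0)$ elements of $Y_\nu$. By convexity, the number of $r$-tuples from $Y_\nu$ that lie in a single part is therefore at most
$$N_0^r+(\nu-N_0)_+^r.$$
This bound also holds for $\nu<N_0$.

Next we count tuples with exactly one entry in $S$ and the others in $Y_\nu$. Let $u$ be the number of initial segments of members of $S$. Every other node is comparable with at most one member of $S$. So at least $r(M-1)(\nu^{r-1}-u^{r-1})$ of these tuples have two incomparable entries.

Put $N=N_0+w$, let $n\ge N$, and set $\nu=n-2w$. Since $N_0$ is large, $X_n\supseteq Y_\nu\cup S$. Adding the two counts gives
$$b(n)\ge\nu^r-(N-w)^r-(n-N-w)_+^r+r(M-1)(\nu^{r-1}-u^{r-1}).$$
Here $\nu^r\ge n^r-2wr\,n^{r-1}$. Since $r\ge2$ and $N_0$ is large, the last term is at least $r(M-2)n^{r-1}$. Finally, $z=\max(N,n-N)$ satisfies $z\ge n/2$ and $z\ge w$, so
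$$z^r-(z-w)^r\ge wz^{r-1}\ge2^{1-r}w\,n^{r-1}.$$
Together these give
$$b(n)\ge h_N(n)+\big(2^{1-r}w-2wr+r(M-2)\big)n^{r-1}.$$
The coefficient equals $2^{1-r}w-r(d+2)\ge c$. □

Our examples are built from graphs. We regard a graph as the $\mathcal L$-structure in which a fact holds iff any two distinct entries are adjacent. Since $r\ge2$, embeddings between such structures are exactly the embeddings as induced subgraphs. We write $\mathcal A+\mathcal B$ for the disjoint union, in which all facts meeting both summands are false. Let $K_j$ be the complete graph and $Z_j$ the cycle on $j$ vertices. Let $\mathcal J=K_1+K_2+K_3+\cdots$, and let $\mathcal I$ be the countably infinite structure in which every fact is false.

Call an unbounded budget *fast* if $f(n)/n^{r-1}\to\infty$, and *slow* otherwise. Large budgets are fast. We set
$$\mathcal E=\begin{cases}K_\omega&\text{if $f$ is fast,}\\ K_\omega+K_\omega&\text{if $f$ is slow.}\end{cases}$$

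**Lemma 4.2.** *Let $f$ be unbounded and not large. Suppose that the domain of $\mathcal B$ is an infinite subset of a well-founded tree, and that only finitely many $r$-ary facts with two incomparable entries hold in $\mathcal B$. Then $\{\mathcal E,\mathcal B\}$ is $f$-learnable.*

*Proof.* Fix an $r$-ary symbol $R$. Since $\mathcal B$ contains an infinite antichain, it has three elements such that $R(x,y,\dots,y)$ fails for any two distinct $x,y$ among them. This substructure does not embed into $\mathcal E$. So $\mathcal B\not\cong\mathcal E$, and no copy of $\mathcal B$ is confusable.

Suppose that a copy of $\mathcal E$ is confusable. Then there are a copy $\mathcal D$ of $\mathcal B$ and a structure $\mathcal C'$, all of whose finite substructures embed into $\mathcal E$, with $d_n(\mathcal C',\mathcal D)\le f(n)$ for all $n$. An isomorphism from $\mathcal D$ to $\mathcal B$ lists the nodes of $\mathcal B$.

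If $f$ is fast, then every fact holds in $\mathcal C'$. So $f(n)\ge m\,b(n)-O(1)$ for this list, and $f$ is large by Lemma 4.1, a contradiction.

If $f$ is slow, then $\mathcal C'$ is a disjoint union of at most two cliques. Apply Lemma 4.1 to the sublist given by an infinite one of these cliques. It shows that the number of disagreements over the first $\nu$ elements of this clique, divided by $\nu^{r-1}$, tends to infinity. For each large $n$, one of the infinite cliques contains at least half of the numbers below $n$. So $d_n(\mathcal C',\mathcal D)/n^{r-1}\to\infty$, and $f$ is fast, again a contradiction. □

**Lemma 4.3.** *Let $f$ be unbounded. A family $\mathfrak K$ is not $f$-learnable in either of the following situations.*

(a) *Some member has the form $\mathcal A'+\mathcal I$, and each of its finite substructures embeds into another member of the form $\mathcal B'+\mathcal I$.*

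(b) *The family contains $\mathcal E$ and another structure $\mathcal B$ with a substructure $W\cong K_\omega$ that has two properties. For every $j\ge1$, $\mathcal B$ has a substructure $W+W'$ with $W'\cong K_j$. For every finite $F\subseteq\mathcal B\setminus W$, only finitely many true facts over $W\cup F$ have an entry in $F$.*

*Proof.* Let $\mathcal A$ be $\mathcal A'+\mathcal I$ in (a) and $\mathcal E$ in (b). We first show that for every finite $F_0\subseteq\mathcal A$ there are another member $\mathcal B$, a bijection $\beta:\mathcal A\to\mathcal B$, and an infinite, coinfinite set $P\supseteq F_0$ such that:

- $\beta\restriction P$ is an embedding; and
- if $f$ is slow, then for each finite $F$, $\beta$ changes the truth value of only finitely many facts over $P\cup F$.

In (a), start with an embedding of $F_0$ into another member $\mathcal B'+\mathcal I$. Extend it to a bijection that maps an infinite, coinfinite subset $P_0$ of $\mathcal I\setminus F_0$ into the summand $\mathcal I$. Set $P=F_0\cup P_0$. Every fact with an entry in $P_0$ is false and remains false, which gives both properties.

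In (b), $\mathcal B\setminus W$ is infinite. If $f$ is fast, let $\beta$ map any infinite, coinfinite $P\supseteq F_0$ onto $W$. If $f$ is slow, let $\beta$ map the first clique of $\mathcal E$ onto $W$ and the second onto $\mathcal B\setminus W$, sending the part of $F_0$ in the second clique into a suitable $W'$. Let $P$ be the union of $F_0$ and the first clique. Both properties follow from the assumptions on $W$.

Now fix $k$ and take $F_0=k$. Relist $\mathcal A$, keeping its first $k$ elements in place. Put the elements $y_0,y_1,\dots$ of the complement of $P$ at positions $n_0,n_1,\dots$, where $n_0\ge k$ and $n_{j+1}\ge n_j+2$, and fill the other positions with the rest of $P$. This list and its image under $\beta$ define copies $\mathcal C'$ of $\mathcal A$ and $\mathcal D$ of $\mathcal B$. Then $\mathcal C'$ fits into $\mathcal A$ over $k$, and $d_n(\mathcal C',\mathcal D)=0$ for $n\le n_0$.

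For $n_j<n\le n_{j+1}$, we have $d_n(\mathcal C',\mathcal D)\le r\ell(j+1)n^{r-1}$. If $f$ is slow, we also have a constant bound that depends on $j$ but not on the positions. In either case, we can choose $n_j$ so large that the relevant bound is at most $f(n)-k$ for all $n>n_j$. So $\mathcal A$ is confusable. □

We can now prove that Theorem 3.5 is optimal, whatever sentences one allows.

**Theorem 4.4.** *Let $f$ be a budget.*

1. *Among finite families, the $f$-learnable ones are exactly those separated by some fixed class of sentences iff $f$ is bounded or large. For all other $f$, no class works even for pairs.*
2. *Among all families, the $f$-learnable ones are exactly those separated by some fixed class of sentences iff $f$ is bounded or almost total.*

*Proof.* Theorem 3.5 provides the classes. For the converse, let $f$ be unbounded, and suppose that $\Gamma$ separates exactly the $f$-learnable pairs. We use the classical fact that a pentagon is not a comparability graph (see [9]). Consider
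$$\begin{aligned}
\mathcal G_0&=\mathcal E,\\
\mathcal G_1&=K_\omega+K_\omega+Z_4+\mathcal I,\\
\mathcal G_2&=\mathcal J+Z_4+Z_5+\mathcal I,\\
\mathcal G_3&=Z_5+\mathcal I,\\
\mathcal G_4&=K_\omega+K_\omega+Z_5+Z_6+\mathcal I.
\end{aligned}$$
We name pairs by their indices. The pairs $01$ and $04$ are not $f$-learnable, by Lemma 4.3(b). The pairs $12$, $23$, and $34$ are not $f$-learnable, by Lemma 4.3(a), since the finite substructures of $\mathcal G_1$ embed into $\mathcal G_2$, and those of $\mathcal G_3$ embed into both $\mathcal G_2$ and $\mathcal G_4$.

On the other hand, the pairs $03$, $13$, $14$, and $24$ are separated by existential sentences, so they are $f$-learnable. The separating substructures are, respectively, $(K_3,Z_5)$, $(Z_4,Z_5)$, $(Z_4,Z_5)$, and $(Z_4,Z_6)$.

Let $\Gamma_i$ consist of the sentences of $\Gamma$ true in $\mathcal G_i$. The pair $ij$ is separated by $\Gamma$ iff $\Gamma_i$ and $\Gamma_j$ are incomparable under inclusion. So $\Gamma_i$ and $\Gamma_{i+1}$ are comparable for every $i$ modulo $5$. Choose a direction of inclusion for each of these five pairs. The directions cannot alternate around an odd cycle, so some $\Gamma_i$ lies between $\Gamma_{i-1}$ and $\Gamma_{i+1}$. The four learnable pairs exclude every $i\ne1$. Hence
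$$\Gamma_u\subseteq\Gamma_1\subseteq\Gamma_v,\qquad\text{where }\{u,v\}=\{0,2\}.\tag{$*$}$$

In particular, the pair $02$ is not $f$-learnable. But $\mathcal G_2$ satisfies the hypothesis on $\mathcal B$ in Lemma 4.2: represent the cliques of $\mathcal J$ by mutually incomparable finite chains, and all other elements by further nodes of length one. So $f$ must be large. This proves (1).

For (2), suppose that $\Gamma$ works for all families and that $f$ is not almost total. By (1), $f$ is large, so $\mathcal G_0=K_\omega$. For $j\ge7$ and $i\le2$, let
$$\mathcal B_j=K_j+K_j+Z_4+Z_j+\mathcal I,\qquad\mathfrak K_i=\{\mathcal G_i\}\cup\{\mathcal B_j\mid j\ge7\}.$$
The cycles $Z_5$ and $Z_j$ show that $\mathfrak K_2$ is separated by existential sentences, so it is $f$-learnable.

The family $\mathfrak K_0$ is $f$-learnable as well. No copy of $\mathcal B_j$ is confusable, because of $Z_j$. Only finitely many facts hold in $\mathcal B_j$, so each copy $\mathcal D$ of it satisfies $d_n(K_\omega,\mathcal D)\ge a(n)-O(1)$, which exceeds $f(n)$ for some $n$. Since only $K_\omega$ fits into $K_\omega$, it is not confusable either.

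So $\Gamma$ separates both $\mathfrak K_u$ and $\mathfrak K_v$. By $(*)$, the sentence for $\mathcal G_u$ in $\mathfrak K_u$ is true in $\mathcal G_1$, and the sentences for the $\mathcal B_j$ in $\mathfrak K_v$ are false in $\mathcal G_1$. These sentences separate $\mathfrak K_1$. But $\mathfrak K_1$ is not $f$-learnable, by Lemma 4.3(a), a contradiction. □

Put $\delta_r=1-2^{1-r}$.

**Corollary 4.5.** *Let $g:\omega\to\omega$ be nondecreasing, and let $f(n)=\lfloor\delta_rmn^r\rfloor+g(n)n^{r-1}$. If $g$ is unbounded, then a finite family is $f$-learnable iff it is separated by existential sentences. If $g$ is bounded, then no class of sentences separates exactly the $f$-learnable pairs.*

*Proof.* By convexity, $h_N(n)\le\delta_rn^r$, with equality for $n=2N$. So $f$ is large iff $g$ is unbounded. □

One might still hope for a criterion of a different form, for instance one infinitary sentence that speaks about both members of a pair. Such a criterion would be Borel, and the next theorem rules this out. It also rules out any criterion that depends only on theories of bounded quantifier rank.

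**Theorem 4.6.** *Let $f$ be unbounded and not large.*

1. *The set of $f$-learnable pairs of non-isomorphic structures is $\boldsymbol\Pi^1_1$-complete, even if one member is fixed to be $\mathcal E$.*
2. *For every $\alpha<\omega_1$, there are graphs $\mathcal B$ and $\mathcal B'$ that satisfy the same infinitary sentences of quantifier rank at most $\alpha$, such that $\{\mathcal E,\mathcal B\}$ is $f$-learnable and $\{\mathcal E,\mathcal B'\}$ is not.*

*Proof.* Both isomorphism and the existence of a confusable copy are analytic conditions on a pair. So the set in (1) is $\boldsymbol\Pi^1_1$ by Lemma 3.2.

For a tree $T\subseteq\omega^{<\omega}$, let $\mathcal B_T$ be the disjoint union of $\mathcal J$ and the comparability graph of $T$. Then $\mathcal B_T\not\cong\mathcal E$, and a copy of $\mathcal B_T$ on $\omega$ can be computed from $T$. If $T$ is well-founded, then Lemma 4.2 applies to $\mathcal B_T$. If $T$ has an infinite branch $W$, then Lemma 4.3(b) applies: the sets $W'$ are found in $\mathcal J$, and every vertex outside $W$ has only finitely many neighbors in $W$. Thus
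$$\{\mathcal E,\mathcal B_T\}\text{ is $f$-learnable}\iff T\text{ is well-founded}.$$
The set of well-founded trees is $\boldsymbol\Pi^1_1$-complete [15], so (1) follows.

For (2), we use the usual argument for the undefinability of well-foundedness. Assume $\alpha\ge1$ and put $\theta=\omega\cdot\alpha$. Let $T$ be the countable labeled tree whose root has label $\theta$ and in which a node with label $\xi$ has infinitely many children of each label $\zeta<\xi$, and no others. Define $T'$ in the same way, except that nodes with label $\theta$ also have infinitely many children with label $\theta$. Then $T$ is well-founded and $T'$ is not.

Call an isomorphism between finite subtrees of $T$ and $T'$ *$\gamma$-good* if any two corresponding labels are equal or both at least $\omega\gamma$. The map matching the roots is $\alpha$-good. Suppose that $\gamma<\gamma'\le\alpha$, and that we are given a $\gamma'$-good map and a new node in either tree. Let $y_0,\dots,y_q$ be the path to this node from its longest matched initial segment $y_0$. We match $y_1,\dots,y_q$ with a new path starting at an unused child of the partner of $y_0$.

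If the label of $y_0$ is less than $\omega\gamma'$, then its partner has the same label, and we copy the labels of the path. Otherwise its partner has label at least $\omega\gamma+\omega$. We then copy the label of $y_s$ if it is less than $\omega\gamma$, and use $\omega\gamma+(q-s)$ if it is not. In both cases the new labels strictly decrease, so the required path exists, and the extended map is $\gamma$-good.

Together with the identity on $\mathcal J$, these maps form a back-and-forth system of length $\alpha$. By Karp's theorem [14], structures related by such a system satisfy the same infinitary sentences of quantifier rank at most $\alpha$. Take $\mathcal B=\mathcal B_T$ and $\mathcal B'=\mathcal B_{T'}$. □

## 5. Learning at a fixed error density

For a real $\gamma\ge0$, let $f_\gamma(n)=\lfloor\gamma mn^r\rfloor$. As in Corollary 4.5, this budget is large iff $\gamma>\delta_r$. So all densities above $\delta_r$ give the same learnable finite families. We now show that the densities up to $\delta_r$ are all different, already for pairs.

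**Theorem 5.1.** *For every $\delta\in(0,\delta_r]$, there is a structure $\mathcal B$ such that $\{K_\omega,\mathcal B\}$ is $f_\gamma$-learnable for every $\gamma<\delta$ and for no $\gamma>\delta$.*

*Proof.* Let $\rho=1-\delta\ge2^{1-r}$. Partition $\omega$ into consecutive intervals $V_1,V_2,\dots$ with $|V_i|=2^{i^2}$, and let $W_i$ consist of the first $i^3$ elements of $V_i$. We write $V_{<i}$, $V_{\le i}$, and $V_{>i}$ for the corresponding unions.

We first choose $Q\subseteq\omega^r$ such that, for every $\varepsilon>0$ and all sufficiently large $i$,
$$\big||Q\cap X^r|-\rho|X|^r\big|\le\varepsilon|X|^r\qquad\text{whenever }X\subseteq V_{\le2i}\text{ and }|X|\ge i^3.\tag{$\dagger$}$$
Put each tuple into $Q$ independently with probability $\rho$. By Hoeffding's inequality [12], a given set of size $s$ violates the estimate with probability at most $2\exp(-2\varepsilon^2s^r)$. Since $|V_{\le2i}|\le2^{5i^2}$ and $r\ge2$, the probability that $(\dagger)$ fails for $i$ is at most
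$$\sum_{s\ge i^3}2^{5i^2s}\cdot2\exp(-2\varepsilon^2i^3s).$$
For large $i$ this is at most $2^{-i}$. The Borel–Cantelli lemma, applied to each rational $\varepsilon$, shows that a suitable $Q$ exists.

Call an $r$-tuple *good* if it lies in $W_i^r$ or in $Q\cap(V_i\cup V_{i+1})^r$ for some $i$. In $\mathcal B$, let an $r$-ary fact hold iff its tuple is good, and let all facts of smaller arity hold. Some fact fails in $\mathcal B$, so no copy of $\mathcal B$ is confusable. It remains to decide whether $K_\omega$ is confusable. If a copy $\mathcal D$ is given by a list of $\mathcal B$ whose first $n$ elements form the set $X_n$, then $d_n(K_\omega,\mathcal D)$ is $m$ times the number of tuples in $X_n^r$ that are not good.

*Case 1: $\gamma>\delta$.* Choose $\varepsilon\in(0,\rho)$ such that $\gamma'=1-(\rho-\varepsilon)(1-\varepsilon)^r<\gamma$. Given $k$, take $i$ sufficiently large. List $V_i$ in increasing order, then $V_{<i}$, and then $V_{i+1},V_{i+2},\dots$. For $n\le i^3$, all tuples from $X_n$ are good.

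For $n>i^3$, let $j\ge i$ be largest with $V_j\subseteq X_n$, and let $j=i$ if there is no such number. Set $X=X_n\cap(V_j\cup V_{j+1})$. Then $|X|\ge j^3$, and $|X|\ge(1-\varepsilon)n$ because $|V_{<j}|\le\varepsilon|V_j|$. By $(\dagger)$ for $j$, at least $(1-\gamma')n^r$ tuples from $X$ are good. Since $i$ is large,
$$d_n(K_\omega,\mathcal D)\le\gamma'mn^r\le f_\gamma(n)-k.$$
So $K_\omega$ is confusable.

*Case 2: $\gamma<\delta$.* Put $\eta=\delta-\gamma$, and suppose that $K_\omega$ is confusable. Then there is a list of $\mathcal B$ such that $X_n^r$ contains at least $(\rho+\eta)n^r$ good tuples for every $n$. Let the first element of the list lie in $V_{i_0}$. For $i\ge i_0$, let $n_i$ be the least $n\ge1$ such that at least half of $X_n$ lies in $V_{>i}$. The numbers $n_i$ are nondecreasing, and by minimality exactly half of $X_{n_i}$ lies in $V_{>i}$.

We first show that $n_i$ grows at least exponentially. A good tuple with no entry in $V_i$ lies entirely in $V_{<i}$ or entirely in $V_{>i}$. Hence
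$$(\rho+\eta)n_i^r\le2(n_i/2)^r+r\,|X_{n_i}\cap V_i|\,n_i^{r-1}.$$
Since $\rho\ge2^{1-r}$, this gives $|X_{n_i}\cap V_i|\ge\eta n_i/r$. Writing $s_i=n_{i_0}+\dots+n_i$ and summing over the disjoint intervals, we get $n_i\ge\eta s_i/r$. So $s_i\ge(1+\eta/r)s_{i-1}$ for $i>i_0$, which gives the required growth.

Now take $i$ large and $n=n_i$. Choose $j\in(i,2i]$ with $|X_n\cap V_j|\le n/i$. The set $X=X_n\cap V_{<j}$ has size $xn$ for some $x\in[1/2,1]$, so $|X|\ge i^3$. We bound the good tuples from $X_n$ in three groups.

- By $(\dagger)$, at most $(\rho+\eta/2)x^rn^r+(2i)^{3r+1}$ lie in $X$. The second term accounts for $W_1,\dots,W_{j-1}$ and is $o(n^r)$.
- At most $(1-x)^rn^r$ lie in $V_{>j}$.
- At most $rn^r/i$ have an entry in $V_j$.

The function $\rho x^r+(1-x)^r$ is convex. Its value at $1$ is $\rho$, and its value at $1/2$ is $(\rho+1)2^{-r}\le\rho$. So there are at most $(\rho+\eta/2+o(1))n^r$ good tuples from $X_n$, which is a contradiction for large $i$. Thus $K_\omega$ is not confusable, and the pair is $f_\gamma$-learnable by Lemma 3.2. □
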